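# BAYES DESIGNS FOR TWO DEPENDENT BERNOULLI ARMS AND THE LAI–ROBBINS BOUND

Claude

*Autonomous unpublished manuscript*

Two Bernoulli variables, whose success probabilities may be dependent a priori, are sampled so as to maximize a discounted sum. The discount sequence is regular, for example geometric or of finite horizon, and has total mass $T$. We study the exact Bayes designs as $T\to\infty$. If the prior density lies between two positive constants, they choose the arm with the larger Kullback–Leibler upper confidence bound whenever the bounds differ by a fixed margin and the remaining horizon is long. If the prior has a bounded density, locally bounded away from zero, with respect to a product measure of full support, they attain the Lai–Robbins bound at every interior parameter off the diagonal. For an arbitrary prior, their regret at such parameters is asymptotically at most that bound in prior probability, although it can be linear in $T$ at particular points of the support.

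*AMS subject classifications.* 62L05, 62C10, 90C39.
*Key words and phrases.* Bayes sequential design, dependent arms, regret, upper confidence bound, two-armed bandit.

**1. Introduction.** On each day one of two Bernoulli variables $X$ and $Y$ is observed, and a success on day $t$ is worth $\alpha_t$. The pair of success probabilities $\theta=(x,y)$ has a prior distribution $\mu$ on the unit square. A design which maximizes the expected total payoff is called Bayes. Dynamic programming determines such designs in principle. It does not say what they look like, or how they perform at the true value of $\theta$.

When $x$ and $y$ are dependent, explicit solutions are known mainly for two-point priors. Feldman (1962) solves the symmetric case and Kelley (1974) studies the finite horizon. Kakigi (1983) proves, by interchanging two consecutive observations, that a threshold design is optimal under geometric discounting. Keener (1985) expresses the threshold through ladder variables. Fabius and van Zwet (1970) give a recursive characterization for general priors. The index theorem of Gittins (1979) needs independence and geometric discounting.

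A second line of work begins with Lai and Robbins (1985). They show that a uniformly good design must, when $x>y$, choose $Y$ at least $(1+o(1))\log T/d(y,x)$ times on average in $T$ days, where $d$ is the Kullback–Leibler divergence. Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997) give the corresponding bounds for restricted parameter sets. Lai (1987) finds an upper confidence bound rule which attains the Lai–Robbins bound and is asymptotically Bayes for smooth priors. This does not show that the Bayes design attains the bound. The Bayes risk is of order $\log^2T$ and comes from parameters near the diagonal, so a regret of order $\log T$ elsewhere is not detected by it.

Results about the exact Bayes design are fewer. Chang and Lai (1987) and Russo (2021) relate Gittins indices to confidence bounds, and Burnetas and Katehakis (2003) treat the finite horizon with one arm known. Lattimore (2016) shows that his regret analysis of the finite-horizon index rule also applies to the Bayes design for two independent normal arms. Kaufmann (2018) proves efficiency of several Bayesian index rules, which are approximations to the Bayes design. We know of no proof that the exact design attains the Lai–Robbins bound, even for independent uniform priors and a finite horizon.

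Here we prove this for a large class of dependent priors. The method extends Kakigi's interchange: a whole run of observations on $X$, possibly infinite, is moved ahead of the observations on $Y$. Section 3 shows that Bayes designs are nearly confidence bound rules when the prior density is bounded above and below. Section 4 bounds their regret at individual points, for priors with a bounded density with respect to a product measure. Section 5 gives an upper bound, in prior probability, with no assumption on the prior. Special cases and a counterexample are in Section 6.

**2. Preliminaries.** Let $1=\alpha_1\ge\alpha_2\ge\cdots\ge0$ be summable, and put

$$\gamma_t=\sum_{j\ge t}\alpha_j,\qquad T=\gamma_1,\qquad H_t=\gamma_t/\alpha_t\quad(\alpha_t>0).$$

We call $H_t$ the remaining horizon on day $t$. Throughout, the sequence is *regular* in the sense of Berry and Fristedt (1979), which means that $H_t$ is nonincreasing. Geometric discounting has $H_t=T=1/(1-\beta)$, and a finite horizon has $H_t=T-t+1$. Since $\gamma_t\ge T-t+1$,

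$$\max\{1,\,T-t+1\}\le H_t\le T,\qquad H_t\ge T/t,\qquad \alpha_t\ge1-(t-1)/T. \tag{2.1}$$

Limits as $T\to\infty$ are along any sequence of regular discount sequences, with any choice of Bayes designs. The prior stays fixed.

Given $\theta$, let $X_1,X_2,\ldots$ and $Y_1,Y_2,\ldots$ be independent Bernoulli sequences. The $n$th choice of $X$ pays $X_n$, and similarly for $Y$. The sample means are $\hat x_n$ and $\hat y_m$, and $L_n(x)$ is the likelihood of $X_1,\ldots,X_n$. Designs are nonrandomized.

Let $N^X_\theta(D)$ be the expectation under $\theta$ of the sum of $\alpha_t$ over the days on which $D$ chooses $X$, and let $N^Y_\theta(D)=T-N^X_\theta(D)$. The regret $R_\theta(D)$ is $(x-y)N^Y_\theta(D)$ if $x\ge y$, and $(y-x)N^X_\theta(D)$ otherwise. A Bayes design minimizes $\int R_\theta\,d\mu$, or equivalently maximizes $\int(x-y)N^X_\theta\,d\mu$. If it reaches day $t$, with $\alpha_t>0$, by a history of positive probability, then its continuation is Bayes for the posterior and the sequence $(\alpha_{t+j-1}/\alpha_t)_{j\ge1}$. That sequence is regular, with total mass $H_t$.

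Write $d(z,x)=z\log(z/x)+(1-z)\log\{(1-z)/(1-x)\}$. This function is convex in $x$ and jointly lower semicontinuous, and $L_n(x)$ is proportional to $\exp\{-nd(\hat x_n,x)\}$. We use the standard inequalities

$$2(z-x)^2\le d(z,x)\le\frac{(z-x)^2}{x(1-x)},\qquad |d(z,x)-d(z,x')|\le\frac{|x-x'|}{r}\quad(r\le x,x'\le1-r), \tag{2.2}$$

and the bounds of Chernoff and Hoeffding. The letters $c$ and $C$ denote positive constants which depend neither on the discount sequence nor on the design.

Let $n_t(D)$ be the number of choices of $X$ made by $D$ in the first $t$ days.

LEMMA 1. *For any designs $D$ and $D'$ there is a design $D\vee D'$ such that $n_t(D\vee D')=\max\{n_t(D),n_t(D')\}$ for all $t$ and all values of the two sequences.*

PROOF. Suppose $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_m$ have been seen, and let $t=n+m$. Run $D$ on these values until it asks for one which has not been seen. It asks for $X_{n+1}$ rather than $Y_{m+1}$ exactly when $n_{t+1}(D)\ge n+1$. Do the same for $D'$, and choose $X$ if at least one of the two asks for $X_{n+1}$. The formula follows by induction on $t$. □

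This ordering of designs is familiar from the theory of optional increasing paths; see Dalang (1990). Simulation of one design from stored observations is also used by Sellke and Valiant (2026).

Summation by parts gives

$$G_\theta:=N^X_\theta(D\vee D')-N^X_\theta(D)=E_\theta\sum_t(\alpha_t-\alpha_{t+1})\{n_t(D')-n_t(D)\}^+. \tag{2.3}$$

Consequently

$$\{N^Y_\theta(D)-N^Y_\theta(D')\}^+\le G_\theta\le N^X_\theta(D')\le T. \tag{2.4}$$

If $D$ is Bayes it is at least as good as $D\vee D'$, so for every $D'$,

$$\int(x-y)\,G_\theta\,d\mu\le0. \tag{2.5}$$

**3. General form of Bayes designs.** On a day with remaining horizon $H$, after $n$ observations on $X$, let

$$u_X=\max\{z\in[\hat x_n,1]:\ n\,d(\hat x_n,z)\le\log H\},$$

with $u_X=1$ if $n=0$. Define $u_Y$ in the same way.

THEOREM 1. *Let $\mu$ have a Lebesgue density on the unit square which lies between two positive constants, and let $0<\varepsilon<1$. There is an $H_0$, depending only on $\mu$ and $\varepsilon$, such that every Bayes design chooses $X$ whenever $H\ge H_0$ and $u_X\ge u_Y+\varepsilon$. The same holds with the arms interchanged.*

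The proof rests on two lemmas, which are used again in Section 4. Fix $0<\eta\le r\le\frac14$ and $x_0\in[2r,1-2r]$, and put

$$\delta=\eta\sqrt r/12,\qquad J=[x_0-\delta,x_0+\delta],\qquad J'=[x_0-\eta,x_0+\eta].$$

Let $\tau$ be the first $n\ge1$ such that $n|\hat x_n-x_0|>2\delta n+1$, with $\tau=\infty$ if there is none. In both lemmas the constants depend only on $r$ and $\eta$.

LEMMA 2. *If $x\in J$, $x'\notin J'$ and $n\ge0$, then on the event $\{\tau>n\}$,*

$$P_x(\tau=\infty\mid X_1,\ldots,X_n)\ge c,\qquad L_n(x')\le Ce^{-n\eta^2/4}L_n(x).$$

PROOF. Let $W_n=X_1+\cdots+X_n-nx_0$. Prescribe the next $k$ outcomes to be a failure when $W$ is positive and a success otherwise. This has probability at least $r^k$, and it keeps $|W|\le2\delta n+1$. After these outcomes, $\tau$ can be finite only if the sum of the next $j$ outcomes differs from $jx$ by more than $\delta(j+2k)$ for some $j\ge1$. The probability of this is at most $\sum_j2\exp\{-2\delta^2(j+4k)\}$, which is below $\frac12$ for a suitable $k$. The first inequality follows.

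If $n\ge1/\delta$ and $\tau>n$, then $|\hat x_n-x|\le4\delta$ and $|\hat x_n-x'|\ge\eta/2$. By (2.2),

$$d(\hat x_n,x')-d(\hat x_n,x)\ge\eta^2/2-32\delta^2/r\ge\eta^2/4.$$

For $n<1/\delta$, use $L_n(x')\le1\le r^{-n}L_n(x)$. □

LEMMA 3. *Let $\mu$ be proportional to $p(x,y)\,\pi_1(dx)\,\pi_2(dy)$, where $0\le p\le1$ and $\pi_1,\pi_2$ are probability measures. Let $\rho>0$, and let $K$ and $F$ be Borel sets such that $\pi_1(J)\pi_2(K)>0$ and, almost everywhere for $\pi_1\times\pi_2$,*

$$(x-y)p\ge\rho\ \text{ on } J\times K,\qquad (x-y)p\ge0\ \text{ on } J'\times F^c.$$

*Put*

$$\Lambda=\frac{\pi_1(J'^c)}{\pi_1(J)},\qquad \Lambda'=\frac{\pi_1(J')}{\pi_1(J)},\qquad \Xi=\frac{\pi_2(K^c)}{\pi_2(K)},\qquad \Phi=\frac{\pi_2(F)}{\pi_2(K)}.$$

*There is a constant $c_0>0$ such that every Bayes design begins with $X$ if*

$$\Lambda/T+\Lambda\Xi+T\Lambda'\Phi<c_0\rho. \tag{3.1}$$

PROOF. Let $D$ begin with $Y$. Let $D'$ choose $X$ on the first $\tau$ days and $Y$ afterwards. We show that (2.5) fails.

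Let $t_n$ be the day of the $(n+1)$st choice of $X$ by $D$. If there is none, put $t_n=\infty$ and $\alpha_\infty=\gamma_\infty=0$. Note that $t_n$ is a function of $X_1,\ldots,X_n$ and the $Y$ sequence. The design $D\vee D'$ makes the same choice on day $n+1$ if $\tau>n$, and on day $t_n$ otherwise. Hence

$$G_\theta=E_\theta\sum_{n\ge0}1\{\tau>n\}\,(\alpha_{n+1}-\alpha_{t_n}).$$

The sum $S=\sum_n(\alpha_{n+1}-\alpha_{t_n})$ is the discounted number of choices of $Y$ by $D$, so $S\ge1$. By Lemma 2,

$$G_{x,y}\ge E_{x,y}[S;\ \tau=\infty]\ge c\qquad(x\in J). \tag{3.2}$$

Now let $S_n=\gamma_{n+1}-\gamma_{t_n}=\sum_{n<t<t_n}\alpha_t$. Before day $t_n$ the design $D$ chooses $Y$ exactly $t_n-1-n$ times, and the $j$th of these choices is made by day $n+j$. Thus $S_n\le S$.

If $\alpha_{n+1}>0$, regularity gives $\alpha_{t_n}\ge\gamma_{t_n}/H_{n+1}$. With (2.1) this yields

$$\alpha_{n+1}-\alpha_{t_n}\le S_n/H_{n+1}\le(n+1)S_n/T.$$

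The outer inequality is trivial if $\alpha_{n+1}=0$.

Since $S_n$ depends only on $X_1,\ldots,X_n$ and the $Y$ sequence, the two parts of Lemma 2 give, for $x\in J$, $x'\notin J'$ and every $y$,

$$E_{x',y}[S_n;\ \tau>n]\le Ce^{-n\eta^2/4}E_{x,y}[S_n;\ \tau>n]\le Ce^{-n\eta^2/4}E_{x,y}[S;\ \tau=\infty].$$

Multiplying by $(n+1)/T$ and summing, we obtain

$$G_{x',y}\le(C/T)\,G_{x,y}\le C. \tag{3.3}$$

Let $\Gamma=\int_{J\times K}G\,d\pi_1\,d\pi_2$. By (3.2), $\Gamma\ge c\,\pi_1(J)\pi_2(K)>0$. The function $(x-y)p$ is at least $-1$, and it can be negative only on $J'^c\times K$, $J'^c\times K^c$ and $J'\times F$. On the first set use the first inequality of (3.3), averaged over $x\in J$. On the second use the second inequality, and on the third use $G\le T$. Then

$$\begin{aligned}\int(x-y)pG\,d\pi_1\,d\pi_2&\ge\rho\Gamma-\frac{C\Lambda}{T}\Gamma-C\pi_1(J'^c)\pi_2(K^c)-T\pi_1(J')\pi_2(F)\\&\ge\Gamma\,\{\rho-C(\Lambda/T+\Lambda\Xi+T\Lambda'\Phi)\}.\end{aligned}$$

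This is positive under (3.1) if $c_0=1/C$. □

Every posterior has the form required in Lemma 3 with the same $p$, each $\pi_i$ being updated by the observations on its own arm. The lemma therefore applies on each day, with $H_t$ in place of $T$.

PROOF OF THEOREM 1. Take $\pi_1$ and $\pi_2$ initially uniform, and scale the density so that $\rho_0\le p\le1$. From now on $\pi_1$ and $\pi_2$ denote the updated measures, after $n$ observations on $X$ with mean $\hat x$ and $m$ on $Y$ with mean $\hat y$. The density of $\pi_1$ lies between $e^{-nd(\hat x,x)}$ and $(n+1)e^{-nd(\hat x,x)}$, and similarly for $\pi_2$. Constants may depend on $\varepsilon$ and $\rho_0$.

Put $z=u_Y+\varepsilon/4$, $K=[0,z]$ and $F=(z,1]$. Since $u_Y<1$, we have $m\,d(\hat y,u_Y)=\log H$. Convexity and (2.2) give

$$m\,d(\hat y,z)\ge\max\{(1+\varepsilon/4)\log H,\ m\varepsilon^2/8\}.$$

It follows that

$$\pi_2(F)\le CH^{-1-\varepsilon/8}. \tag{3.4}$$

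Let $a=32/\varepsilon^2$, and suppose first that $n\ge a\log H$. Then $u_X-\hat x\le\varepsilon/8$, and

$$\pi_1([0,u_Y+\varepsilon/2])\le(n+1)e^{-9n\varepsilon^2/32}\le CH^{-2}.$$

So $x-y\ge\varepsilon/4$ with posterior probability $1-o(1/H)$. Choosing $X$ forever has posterior expected regret $o(1)$, while a single choice of $Y$ now costs at least $\varepsilon/4-o(1)$. Thus $X$ is chosen if $H$ is large.

Suppose next that $n<a\log H$, and let $r=1/(16a)$. If $n=0$ or $\hat x\le u_X-\varepsilon/2$, put $x_0=u_X-\varepsilon/2$. Otherwise put $x_0=\min\{\hat x,1-2r\}$. In both cases

$$2r\le x_0\le1-2r,\qquad x_0\ge u_Y+\varepsilon/2,\qquad n\,d(\hat x,x_0)\le(1-\varepsilon/2)\log H.$$

The last inequality follows from convexity in the first case, and from $d(\hat x,x_0)\le-\log(1-2r)\le4r$ in the second.

Take $\eta=r\varepsilon/(32a)$. By (2.2), the values of $L_n$ on $J'$ are within a factor $H^{\varepsilon/32}$ of $L_n(x_0)$. Together with (3.4), this gives, for large $H$,

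$$\Lambda\le CH^{1-\varepsilon/4},\qquad \Lambda'\le CH^{\varepsilon/16},\qquad \Xi=\Phi\le CH^{-1-\varepsilon/8}.$$

On $J'\times K$ we have $(x-y)p\ge\rho_0\varepsilon/8$. The left side of (3.1), with $H$ in place of $T$, tends to zero uniformly over these histories, and Lemma 3 applies. □

**4. Regret at a given point.** Let $\Sigma$ be the closed support of the restriction of $\mu$ to $\{y>x\}$. For $0<y<x<1$ define

$$I(x,y)=\inf\{d(y,y'):\ (x,y')\in\Sigma\},$$

with $\inf\emptyset=\infty$. The infimum is over those alternatives favoring $Y$ which observations on $X$ cannot exclude. Always $I(x,y)\ge d(y,x)$.

In this section $\mu$ has a bounded density $p$ with respect to a product $\pi_1\times\pi_2$ of probability measures. Call $z$ *two-sided* for $\pi$ if $\pi([z-h,z])>0$ and $\pi([z,z+h])>0$ for every $h>0$. Atoms and interior points of the support are two-sided. Call a point $(x,y)$ of the open square *ordinary* if $x$ and $y$ are two-sided for $\pi_1$ and $\pi_2$, and $p$ is almost everywhere bounded away from zero on some neighborhood of $(x,y)$.

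THEOREM 2. *Let $\mu$ be as above, let $\theta=(x_0,y_0)$ be an ordinary point with $x_0>y_0$, and let $D$ be Bayes.*

(a) *For each $0<I'<I(\theta)$ there is a constant $C$ such that $N^Y_\theta(D)\le(\log T)/I'+C$.*

(b) *If no point of $\Sigma$ has first coordinate $x_0$, then $N^Y_\theta(D)\le C$.*

(c) *If $(x_0,y')$ is ordinary and $y'>x_0$, then $\liminf_{T\to\infty}N^Y_\theta(D)/\log T\ge1/d(y_0,y')$.*

Two estimates for posterior odds are needed.

LEMMA 4. *Let $\pi^n$ be the posterior from a prior $\pi$ on $[0,1]$ after $n$ Bernoulli observations whose true mean $z_0\in(0,1)$ is two-sided for $\pi$. Let $V\subset(0,1)$ be a closed interval with $z_0$ in its interior.*

(a) *If $F$ is closed and $\inf_{z\in F}d(z_0,z)>b>0$, then $P\{\pi^n(F)/\pi^n(V)>e^{-bn}\}\le Ce^{-cn}$.*

(b) *For all $u>0$, $P\{\sup_n\pi^n(V^c)/\pi^n(V)>u\}\le C/u$.*

PROOF. (a) Choose $b'>b$ and $h>0$ such that $V_h=[z_0-h,z_0+h]\subset V$ and

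$$d(\hat z,z')-d(\hat z,z)\ge b'\qquad(\hat z,z\in V_h,\ z'\in F).$$

If the sample mean is in $V_h$, the ratio is at most $e^{-b'n}/\pi(V_h)$. This is below $e^{-bn}$ for large $n$, and Hoeffding's inequality gives the result.

(b) Let $V^-$ be the part of $V^c$ to the left of $V$, and let $A$ be the event that $\sup_n\pi^n(V^-)/\pi^n(V)>u/2$. If the mean is drawn from $\pi$ conditioned on $V$, this ratio is a nonnegative martingale. The maximal inequality gives $\int_VP_z(A)\,\pi(dz)\le2/u$.

The ratio is nonincreasing in the number of successes, so $P_z(A)\ge P_{z_0}(A)$ for $z\le z_0$. Hence

$$P_{z_0}(A)\le\frac{2}{u\,\pi(V\cap[0,z_0])}.$$

The part of $V^c$ to the right of $V$ is treated in the same way. □

PROOF OF THEOREM 2. Scale $p$ so that $p\le1$. For (b), put $F=\emptyset$. For (a), put $F=[y_1,1]$, where $y_1\in(y_0,1)$ is chosen so that $d(y_0,y_1)>I'$ and $y_1<y'$ whenever $(x_0,y')\in\Sigma$.

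Choose $r\le\frac14$ with $x_0,y_0\in[2r,1-2r]$. Since $\Sigma$ is compact and $\theta$ is ordinary, we can take $\eta\le r$ so small that $\Sigma$ does not meet $J'\times F^c$ and $(x-y)p\ge\rho>0$ almost everywhere on $J'\times K$, where $K=[y_0-\eta,y_0+\eta]$. The hypotheses of Lemma 3 then hold. Let $\Lambda_n,\Lambda'_n,\Xi_m,\Phi_m$ be its four ratios after $n$ observations on $X$ and $m$ on $Y$.

Put $\Lambda^*=\sup_n\pi_1^n(J^c)/\pi_1^n(J)$, so that $\Lambda_n\le\Lambda^*$ and $\Lambda'_n\le1+\Lambda^*$. By Lemma 4(b), $P_\theta(\Lambda^*>u)\le C/u$.

Let $M_0$ be the last $m$ for which $\Xi_m>e^{-\eta^2m}$ or $\Phi_m>e^{-I'm}$, and let $M_0=0$ if there is none. By Lemma 4(a), $M_0$ has an exponential tail. Define

$$M=M_0+1+C_1\log(2+\Lambda^*)+(\log T)/I'.$$

For (b), omit the last term and the condition on $\Phi_m$, which is zero. If the constant $C_1$ is large enough, then

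$$\Lambda_n\Xi_m+T\Lambda'_n\Phi_m<c_0\rho/2\qquad\text{for all } n \text{ and all } m\ge M. \tag{4.1}$$

Since $N^Y_\theta\le T$, we may assume that $T$ is large. Let $A$ be the event that

$$M\le T/4,\qquad \Lambda^*<c_0\rho T/4,\qquad \Lambda_n<c_0\rho/2\ \text{ for all } n\ge T/4-1.$$

Lemma 4 shows that $P_\theta(A^c)\le C/T$.

Suppose $A$ occurs. On the days $t\le T/2+1$ we have $H_t\ge T/2$, and so $\Lambda_n/H_t<c_0\rho/2$. By (4.1) and Lemma 3, $D$ chooses $Y$ on these days only while $m<M$. At the end of these days it has therefore chosen $X$ at least $T/4-1$ times. On every later day with $\alpha_t>0$ we have $\Lambda_n/H_t\le\Lambda_n<c_0\rho/2$, and again $Y$ is chosen only while $m<M$. Thus

$$N^Y_\theta(D)\le E_\theta M+1+TP_\theta(A^c),$$

which proves (a) and (b).

Part (c) is the change of measure argument of Lai and Robbins (1985). Let $\theta'=(x_0,y')$. By (a) with the arms interchanged, $N^X_{\theta'}(D)=O(\log T)$. Fix $0<\varepsilon<1$, and put

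$$t=\lceil\varepsilon T\rceil,\qquad m=\lfloor(1-\varepsilon)\log T/d(y_0,y')\rfloor.$$

Let $B$ be the event that $Y$ is chosen fewer than $m$ times in the first $t$ days. Since $\alpha_t\ge1-\varepsilon$, we have $P_{\theta'}(B)=O(T^{-1}\log T)$.

The event $B$ depends only on $Y_1,\ldots,Y_m$ and the $X$ sequence. For these observations the likelihood ratio of $\theta$ to $\theta'$ is at most $T^{1-\varepsilon/2}$ with $P_\theta$-probability tending to one. Hence $P_\theta(B)\to0$, and $N^Y_\theta(D)\ge(1-\varepsilon-o(1))m$. Now let $\varepsilon\to0$. □

**5. Arbitrary priors.** A prior need not be dominated by any product measure. It may, for instance, be concentrated on a curve or on a fractal set. The upper bound survives in the following form.

THEOREM 3. *Let $\mu$ be any prior on the unit square and let $D$ be Bayes. For every $\varepsilon>0$, as $T\to\infty$,*

$$\mu\left\{\theta:\ 0<y<x<1,\ \ N^Y_\theta(D)>\left(\frac1{I(\theta)}+\varepsilon\right)\log T\right\}\to0.$$

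The proof applies (2.5) to a design $D'$ which is efficient on most of $\{x>y\}$. It is arranged that on $\{y>x\}$ almost all the observations on $X$ made by $D'$ are also made by $D$.

PROOF. The function $I$ is positive and lower semicontinuous. By considering $\lambda=\varepsilon,2\varepsilon,\ldots$ and using inner regularity, it is enough to prove the following statement for all $\varepsilon>0$. If $\lambda>0$ and $Q$ is a compact subset of $\{0<y<x<1\}$ on which $I>1/\lambda$, then

$$\mu\{\theta\in Q:\ N^Y_\theta(D)>(\lambda+\varepsilon)\log T\}\to0. \tag{5.1}$$

Choose $r>0$ such that $Q\subset[2r,1-2r]^2$ and $x-y\ge r$ on $Q$. By compactness and lower semicontinuity of $d$, there are $\eta\in(0,r]$ and $I_1>1/\lambda$ such that

$$y'>y+\eta\ \text{ and }\ d(y+\eta,y')\ge I_1\quad\text{if }(x,y)\in Q,\ (x',y')\in\Sigma,\ |x'-x|\le\eta. \tag{5.2}$$

Fix $0<\zeta<1$, and in this proof let $\delta=\zeta r\eta^2/8$. Write $\mu'$ for the restriction of $\mu$ to $\{y>x\}$, and $\nu$ for its $y$-marginal.

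*Construction of $D'$.* Partition $Q$ into finitely many nonempty Borel sets $Q_i$ of diameter at most $\delta$, and choose $(x_i,y_i)\in Q_i$. Let $\nu_i$ be the $y$-marginal of the restriction of $\mu$ to $Q_i$. By the Lebesgue decomposition of $\nu$ with respect to $\nu_i$, there are compact sets $K_i\subset[y_i-\delta,y_i+\delta]$ and a constant $C_2$ such that

$$\nu\le C_2\nu_i\ \text{ on } K_i,\qquad \sum_i\nu_i(K_i^c)\le\zeta. \tag{5.3}$$

Put $U_i=\{(x,y)\in Q_i:\ y\in K_i\}$ and $U=\bigcup U_i$, so that $\mu(Q\setminus U)\le\zeta$.

Let $h=(\log T)^{-1/4}$. The design $D_i$ chooses $Y$ until the first $m\ge\lambda\log T$ for which $\hat y_m$ is within $h$ of $K_i$. If this happens we say that $D_i$ *starts*. It then chooses $X$ exactly $\tau_i$ times, and $Y$ afterwards, where

$$\tau_i=\inf\{n:\ |\hat x_n-x_i|\ge\eta/2,\ \ n\,d(\hat x_n,x_i)\ge(1+\zeta)\log T\}.$$

Let $D'$ be obtained by joining all the $D_i$ as in Lemma 1.

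*Behavior on $U$.* Let $(x,y)\in U_i$. By Hoeffding's inequality, the expected number of choices of $Y$ before $D_i$ starts is $\lambda\log T+O(1)$. If $\tau_i=n$, then $d(\hat x_n,x_i)\ge\eta^2/2$, and (2.2) gives $d(\hat x_n,x)\ge(1-\zeta/4)\,d(\hat x_n,x_i)$. Therefore

$$n\,d(\hat x_n,x)\ge\max\{(1+\zeta/2)\log T,\ n\eta^2/4\}.$$

Summing Chernoff's bound over $n$ gives $P_x(\tau_i<\infty)=o(1/T)$. Hence, uniformly on $U_i$,

$$N^Y_\theta(D')\le N^Y_\theta(D_i)\le\lambda\log T+O(1). \tag{5.4}$$

*Behavior on $\Sigma$.* Let $\theta'=(x',y')\in\Sigma$. Call $i$ *near* if $|x'-x_i|\le\eta$, and *far* otherwise.

If $i$ is near and $T$ is large, $D_i$ starts only if $\hat y_m\le y_i+\eta$ for some $m\ge\lambda\log T$. By (5.2) this has probability $O(T^{-\lambda I_1})=o(1/T)$, uniformly in $\theta'$.

If $i$ is far, then

$$P_{x'}(\tau_i>n)\le2e^{-n\eta^2/2}\qquad(n\ge4\eta^{-2}\log T). \tag{5.5}$$

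Also, by the law of large numbers, with probability tending to one,

$$\tau_i\le(1+2\zeta)\log T/d(x',x_i). \tag{5.6}$$

Finally, if $y'\notin K_i$, the probability that $D_i$ starts tends to zero, because $K_i$ is closed.

The bound for near indices and (5.5) show that $N^X_{\theta'}(D')=O(\log T)$ uniformly on $\Sigma$. From (2.4), (2.5) and (5.4) we get the preliminary estimate

$$\int_UN^Y_\theta(D)\,d\mu=O(\log T). \tag{5.7}$$

*Observations which $D$ must make.* Let $t=\lceil T/\log T\rceil$, so that $\alpha_t\to1$ by (2.1). Let $B_n=\{n_t(D)<n\}$. This event depends only on $X_1,\ldots,X_n$ and the $Y$ sequence. Put $\bar n=\lceil\log T/(2\eta^2)\rceil$ and

$$q_i(y)=\min_{|x-x_i|\le\delta}P_{x,y}(B_{\bar n}).$$

Since $N^Y_\theta(D)\ge\alpha_t(t-\bar n)P_\theta(B_{\bar n})$, (5.3) and (5.7) give

$$\int_{K_i}q_i\,d\nu\le C_2\int_{U_i}P_\theta(B_{\bar n})\,d\mu=O(T^{-1}\log^2T). \tag{5.8}$$

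Suppose $i$ is far and $y'\in K_i$. Let $n=\lfloor(1-\zeta)\log T/d(x',x_i)\rfloor$, which is at most $\bar n$. The event

$$A=\{L_n(x')\le T^{1-\zeta/2}L_n(x_i)\}$$

has $P_{x'}$-probability tending to one. By (2.2), on $A$ we have $L_n(x')\le T^{1-\zeta/4}L_n(x)$ whenever $|x-x_i|\le\delta$. Hence

$$P_{\theta'}(B_n)\le P_{x'}(A^c)+T^{1-\zeta/4}q_i(y').$$

By dominated convergence and (5.8), the integral of the right side with respect to $\mu'$, over the $\theta'$ in question, tends to zero.

Let $\mathbb P$ be the finite measure $\mu'(d\theta')P_{\theta'}$ on parameters and sequences. We have shown that, outside a set of $\mathbb P$-measure $o(1)$, every far $i$ for which $D_i$ starts satisfies both (5.6) and

$$n_t(D)\ge\lfloor(1-\zeta)\log T/d(x',x_i)\rfloor.$$

Let $\xi$ be the largest $\tau_i$ among the far $i$ for which $D_i$ starts, and let $\xi=0$ if there are none. Since $d(x',x_i)\ge2\eta^2$ for far $i$,

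$$\mathbb P\{\xi-n_t(D)>2\zeta\eta^{-2}\log T\}\to0. \tag{5.9}$$

*Conclusion.* If no near design starts, $D'$ chooses $X$ exactly $\xi$ times. The sum in (2.3) is then at most

$$(1-\alpha_t)\,\xi+\{\xi-n_t(D)\}^+.$$

The event that a near design starts contributes $o(1)$ to $G_{\theta'}$. By (5.5), $\xi/\log T$ is bounded in $L^2(\mathbb P)$. Thus (5.9) implies

$$\limsup_{T\to\infty}\frac1{\log T}\int G\,d\mu'\le\frac{2\zeta}{\eta^2}.$$

On the other hand, by (2.4) and (2.5),

$$r\int_U\{N^Y_\theta(D)-N^Y_\theta(D')\}^+d\mu\le\int G\,d\mu'.$$

By (5.4) and Markov's inequality, the upper limit of the measure in (5.1) is at most $\zeta+2\zeta/(r\varepsilon\eta^2)$. Since $r$ and $\eta$ were chosen before $\zeta$, we may let $\zeta\to0$. □

**6. Applications.** Theorem 2 determines the regret to first order whenever its upper and lower bounds meet.

THEOREM 4. *Let $\mu$ have a bounded density with respect to $\pi_1\times\pi_2$, where both factors have support $[0,1]$. Suppose the density is bounded away from zero on compact subsets of the open square. Then for every $\theta=(x,y)$ with $0<y<x<1$, Bayes designs satisfy*

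$$\lim_{T\to\infty}\frac{R_\theta(D)}{\log T}=\frac{x-y}{d(y,x)}.$$

*The same holds with the arms interchanged.*

PROOF. Every point of the open square is ordinary, and $I(\theta)=d(y,x)$. Apply Theorem 2(a), and Theorem 2(c) with $y'\downarrow x$. □

This covers positive continuous densities on the closed square, independent priors of full support, and finite mixtures of independent beta priors. It also covers nondegenerate bivariate normal priors for the two log odds, since such a density is bounded by a multiple of a product of wider normal densities.

When the support is smaller, the Bayes design takes advantage of it. Let $\mu$ be uniform on the triangle $x+y<1$, and let $\theta$ be an interior point with $x>y$. By Theorem 2, the regret is asymptotic to $(x-y)\log T/d(y,x)$ if $x<\frac12$, and it is bounded if $x>\frac12$.

A prior on finitely many simple hypotheses has a bounded density with respect to the product of its marginals, and its support points in the open square are ordinary. At such a point with $x>y$, Theorem 2 gives $R_\theta/\log T\to(x-y)/I(\theta)$. This is the constant of Agrawal, Teneketzis and Anantharam (1989).

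The last result shows that Theorem 3 cannot be strengthened to hold at every point of the support.

THEOREM 5. *There is a prior whose support contains $\theta=(\frac34,\frac12)$ and whose Bayes designs satisfy $\liminf_{T\to\infty}R_\theta(D)/T>0$.*

PROOF. Let $y_k=\frac12+1/(k+4)$ for $k\ge1$. Consider the following design. It chooses $Y$ repeatedly, but after the $m$th choice, if $|\hat y_m-\frac12|>m^{-1/4}$, it inserts a run of observations on $X$. The run lasts until it contains more failures than successes.

At $(\frac14,\frac12)$ the expected number of runs is finite, and each has mean length 2. At $(\frac34,y_k)$ each run is infinite with probability $\frac23$, and the expected number of $m$ with $|\hat y_m-\frac12|\le m^{-1/4}$ is finite. So the expected total number $c_k$ of choices of $Y$ at $(\frac34,y_k)$ is finite.

Give mass $\frac12$ to $(\frac14,\frac12)$, and masses $p_k>0$ to the points $(\frac34,y_k)$, with $\sum p_k=\frac12$ and $\sum p_kc_k<\infty$. The Bayes risk is then bounded in $T$. Hence a Bayes design has $N^X\le C$ at $(\frac14,\frac12)$.

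By (2.1), at that point it chooses $X$ at most $4C$ times in the first $\lfloor T/2\rfloor$ days with probability at least $\frac12$. This event depends only on the $Y$ sequence and the first $\lfloor4C\rfloor$ terms of the X sequence. Its probability at $(\frac34,\frac12)$ is therefore at least $3^{-4C}/2$, and on it the discounted number of choices of $Y$ is at least $T/4-O(1)$. □

We have not decided whether Theorem 3 holds almost everywhere rather than in probability. The proofs use the ordering of designs in Lemma 1, and they do not cover three or more arms.
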